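# Sharp saturation rates for the local Lipschitz constants of convolution-ReLU functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local Lipschitz constant of a network layer grows with the radius $\epsilon$ of the permitted perturbations and then levels off. In this paper, we determine how fast this happens for convolutions followed by ReLUs. On images, the constant of one layer is within a relative error $O(\epsilon^{-2/3})$ of its limit, for every kernel and nominal input and independently of the image size. For two or more layers the error is $O(\epsilon^{-1/2})$. Both exponents are optimal, and we find their optimal counterparts in every spatial dimension. For two classes of layers we compute the leading term exactly. Its coefficient comes from the sharp constant in Nash's inequality, and the worst perturbations are asymptotically plane waves with a compactly supported Bessel envelope. On these layers, bounds based on the ranges of individual neurons certify only an $O(\epsilon^{-1})$ improvement over the limit, so they miss the true rate.

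## 1 Introduction

### 1.1 Introduction

Lipschitz constants are a standard way to quantify the sensitivity of neural networks [20]. A local constant considers only perturbations of size at most $\epsilon$ around one nominal input, and can be much smaller than the global one.

Avant and Morgansen [1] bounded the local constant of an affine-ReLU function by enclosing its preactivations in an axis-aligned region. Plotted against $\epsilon$, their bounds rise to a plateau. The true constant also has a plateau, and its distance from that plateau is all that can be gained by knowing $\epsilon$. We ask how quickly this distance vanishes, and what the worst perturbations look like as it does.

For fully-connected layers, no rate holds uniformly in the size of the layer. For convolutions, two effects compete. A perturbation must be spread out to concentrate on the best frequencies of the kernel, but it must have a large amplitude to overcome the biases. Balancing these effects gives a rate which does not involve the image size.

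### 1.2 Related work

The bounds of [1] were improved in [2], again using the range of each neuron. Local constants have also been approached by mixed integer programming [11] and semidefinite programming [10]. The spectral norm of a convolution can be read from its Fourier transform [17], and convolutional networks have been observed to be sensitive to plane waves [21] and Gabor noise [9]. We know of no earlier determination of the rate at which the true local constant saturates.

Several of our tools come from other areas. The duality between thresholding and an $\ell^1$ penalty is used for sparse principal components in [12]. Our continuum problem is that of a single "compressed mode" [16], whose support and scaling are studied in [4]. Its solution follows from the sharp form of Nash's inequality [15] due to Carlen and Loss [7]. Our splitting inequality is a nonlinear version of IMS localization [19], and our compactness argument follows Lions [13]. For deep networks we use shifted grids, as in approximation algorithms [3] and operator norm localization [8].

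### 1.3 Contributions

For signals on a $d$-dimensional grid, we prove that the worst-case distance from the plateau has order $\epsilon^{-\alpha}$, with the following exponents.

| | general $d$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| one layer | $\min\{4/(d+4),\,2/d\}$ | $4/5$ | $2/3$ | $4/7$ |
| two or more layers | $2/(d+2)$ | $2/3$ | $1/2$ | $2/5$ |

For low-pass layers and layers with sign-paired filters, we also find the exact coefficient and the shape of all asymptotically worst perturbations. We then compare these results with the bounds of [1, 2].

### 1.4 Notation

An unmarked norm is the 2-norm or its operator norm. We write $a_+=\operatorname{relu}(a)$, and apply this function and inequalities to vectors entrywise. The symbols $C$ and $c$ denote positive constants which may change between lines. Except in Appendix A.2, they depend only on $d$.

## 2 Convolution & ReLU functions

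### 2.1 Convolution functions

A signal is a square-summable family $x=(x_j)_{j\in\mathbb Z^d}$, where the vector $x_j$ holds the channels at site $j$. A bounded linear operator $A$ has *width* $k$ if $(Ax)_j$ depends only on the restriction of $x$ to the window
$$W_j=j+\{0,\dots,k-1\}^d .$$
Finite images are included by setting all rows and columns outside the image to zero. Strides are included by regrouping input sites as channels.

The basic example is a convolution
$$(Kx)_j=\sum_{l\in W_0}K_l\,x_{j+l},\qquad \hat K(\xi)=\sum_{l\in W_0}K_l\,e^{\mathrm i l\cdot\xi},$$
with real matrices $K_l$. We let $\sigma(\xi)=\|\hat K(\xi)\|$ and $\sigma_0=\max\sigma=\|K\|$. We also write $\hat u(\xi)=\sum_j u_je^{-\mathrm i j\cdot\xi}$. All integrals over frequencies use the measure $d\xi/(2\pi)^d$.

### 2.2 Convolution-ReLU functions

As in [1], we absorb the nominal input into the bias $b$, so that $x$ is a perturbation. The change in the output is
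$$F(x)=\operatorname{relu}(Ax+b)-\operatorname{relu}(b).\tag{1}$$
The bias may vary from site to site and have either sign. We assume that $A\neq0$ and that $B=\sup_j\|b_j\|$ is positive and finite. Checking the two signs of each entry of $b$ gives
$$\|F(x)_j\|\le\|A\|\,\|x|_{W_j}\|,\qquad \|F(x)_j-\operatorname{relu}(Ax)_j\|\le B.\tag{2}$$

## 3 Lipschitz constants

### 3.1 Local Lipschitz constant

Let $r(x)=\|F(x)\|/\|x\|$. The local Lipschitz constant of [1] on the Euclidean ball, and its relative *gap*, are
$$L(\epsilon)=\sup_{0<\|x\|\le\epsilon}r(x),\qquad G(\epsilon)=1-\frac{L(\epsilon)}{L(\infty)},$$
where $L(\infty)=\sup_{x\ne0}r(x)$. We will measure radii in units of
$$\epsilon_0=k^{d/2}B/L(\infty).$$
As $t\to\infty$, dominated convergence gives $F(\pm tx)/t\to\operatorname{relu}(\pm Ax)$. Together with $\|F(x)\|\le\|Ax\|$, this shows that
$$\|A\|/\sqrt2\le L(\infty)\le\|A\|.\tag{3}$$

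Some locality is needed for a rate independent of size. The fully-connected layer with $A=m^{-1/2}\mathbf 1\in\mathbb R^{m\times1}$ and $b=-\mathbf 1$ has $G(\epsilon)=\min\{1,\sqrt m/\epsilon\}$.

### 3.2 A Fourier upper bound

We begin with an explicit bound obtained from the Fourier argument in [15]. For $0<\nu\le1$, let $\Sigma(\nu)^2$ be the largest mean of $\sigma^2$ over a fraction $\nu$ of the frequencies.

**Proposition 1.** *Consider any convolution $A=K$ and a bias whose entries are at most $-t<0$. Then*
$$L(\epsilon)\le\sup_{0<\nu\le1}\Big(\Sigma(\nu)-\frac{t}{\epsilon\sqrt\nu}\Big)_+ .$$

*Proof.* Let $\|x\|\le\epsilon$ and $F(x)\neq0$. The unit vector $u=F(x)/\|F(x)\|$ is non-negative and finitely supported, and $\|F(x)\|=\langle u,Kx+b\rangle$. Hence $r(x)\le\|K^Tu\|-t\|u\|_1/\epsilon$. Put $\nu=\|u\|_1^{-2}$. The function $\|\hat u\|^2$ has integral one and is at most $1/\nu$, so $\|K^Tu\|^2\le\int\sigma^2\|\hat u\|^2\le\Sigma(\nu)^2$. ∎

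## 4 Splitting perturbations

To bound the gap from above, we must shrink a perturbation while nearly preserving its ratio. We will do this by repeatedly splitting it in two.

Regrouping cubes of side $k$ into single sites gives width $2$ and multiplies $B$ by at most $k^{d/2}$. After rescaling the input and output, we may therefore assume
$$k=2,\qquad\|A\|=1,\qquad B\le1.\tag{4}$$
Radius one in (4) corresponds to the original radius $k^{d/2}B/\|A\|\le\epsilon_0$.

### 4.1 Splitting at one site

Given angles $\theta_j\in[0,\pi/2]$, let $x'_j=x_j\cos\theta_j$ and $x''_j=x_j\sin\theta_j$, so that $\|x'\|^2+\|x''\|^2=\|x\|^2$. The loss at site $j$ is
$$\Delta_j=\|F(x)_j\|^2-\|F(x')_j\|^2-\|F(x'')_j\|^2 .$$

**Lemma 1.** *Consider a layer satisfying (4). Let $\rho_j=\|x|_{W_j}\|$ and $\omega_j=\max_{l\in W_j}|\theta_l-\theta_j|$. Then*
$$\Delta_j\le\min\{\rho_j^2,\ \omega_j^2\rho_j^2+6\rho_j\}.$$
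*Moreover, $\Delta_j=0$ if $\theta$ is identically $0$ or identically $\pi/2$ on $W_j$.*

*Proof.* The last claim is immediate, and $\Delta_j\le\rho_j^2$ follows from (2). The function $h(x)=\|\operatorname{relu}(Ax)_j\|$ is subadditive, positively homogeneous, and at most $\|x|_{W_j}\|$. We have
$$x_l=\cos\theta_j\,x'_l+\sin\theta_j\,x''_l+\big(1-\cos(\theta_l-\theta_j)\big)x_l .$$
By Cauchy–Schwarz,
$$h(x)\le\sqrt{h(x')^2+h(x'')^2}+\tfrac12\omega_j^2\rho_j .$$
Since $h(x)\le\rho_j$, it follows that $h(x)^2-h(x')^2-h(x'')^2\le\omega_j^2\rho_j^2$. By (2), replacing $h$ by $\|F(\cdot)_j\|$ changes each of the three squares by at most $2\rho_j$. ∎

### 4.2 Choosing the split

The first error term in Lemma 1 favors a gradual change of angle, and the second favors changing the angle on few sites. The right compromise depends on how concentrated $x$ is. From now on, let
$$\alpha=\min\{4/(d+4),\,2/d\}.$$

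**Lemma 2.** *Consider a layer satisfying (4) and a perturbation with $s=\|x\|\ge1$. There is a nonzero $\tilde x$ such that*
$$\|\tilde x\|^2\le(1-7^{-d}/4)\,s^2,\qquad r(\tilde x)^2\ge r(x)^2-Cs^{-\alpha}.$$

See Appendix A.1 for the proof.

## 5 Saturation rates

### 5.1 The rate for one layer

**Theorem 1.** *Consider the function (1), with any operator of width $k$ and any bounded bias. For all $\epsilon>0$,*
$$G(\epsilon)\le C\,(\epsilon_0/\epsilon)^{\alpha},$$
*where $C$ depends only on $d$.*

*Proof.* Assume (4). Since $G\le1$, we may take $\epsilon\ge1$. Starting from any $x\neq0$, apply Lemma 2 until the norm is at most $\epsilon$. The norms at which it is applied exceed $\epsilon$ and decrease at least geometrically, so the losses sum to at most $C\epsilon^{-\alpha}$. Thus $L(\infty)^2-L(\epsilon)^2\le C\epsilon^{-\alpha}$. Now use (3) and undo the normalization. ∎

### 5.2 Exact asymptotics

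We say that a convolution $K$ on $\mathbb Z^d$ has a *single peak* if $\sigma$ is maximal only at $\pm\xi_0$ modulo $2\pi$, the singular value $\sigma_0$ of $\hat K(\xi_0)$ is simple, and
$$\sigma(\xi_0+\eta)=\sigma_0-\eta^TH\eta+O(\|\eta\|^3)$$
with $H$ positive definite. Let $v,w$ be unit vectors with $\hat K(\xi_0)^*v=\sigma_0w$. We consider two classes of layers built from such a convolution.

- **Low-pass layers.** Here $A=K$, $\xi_0=0$ and $v>0$, and the bounded bias is arbitrary. We set $t^+=t^-=(-b)_+$. Every kernel with positive entries and $k\ge2$ is of this type.
- **Paired layers.** Here $Ax=(Kx,-Kx)$ and $b=(-t^+,-t^-)\le0$. The kernel may have any signs. Approximately opposite pairs of filters occur in trained networks [18].

If $\xi_0=-\xi_0$ modulo $2\pi$, we take $v,w$ real and set $\mathbb K=\mathbb R$ and $\gamma=1$. Otherwise we set $\mathbb K=\mathbb C$ and $\gamma=\sqrt2$. For $z\in\mathbb K$, define a wave and a cost by
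$$p_z(j)=\gamma\operatorname{Re}\big(ze^{\mathrm i\xi_0\cdot j}v\big),\qquad P(u)=\langle t^+,u_+\rangle+\langle t^-,(-u)_+\rangle .$$
Let $P_Q$ be the part of this cost coming from the sites in $Q$, and let
$$\kappa_T=\inf\big\{T^{-d}P_Q(p_z):\ |z|=1,\ Q\text{ a cube of side }T\big\},\qquad\kappa=\lim_{T\to\infty}\kappa_T .$$
The limit exists because packing a large cube with smaller ones gives $\liminf_{T'}\kappa_{T'}\ge\kappa_T$. For a low-pass layer, $\kappa$ is the smallest average of $v^T(-b_j)_+$ over large regions of the image.

We use the following result of Carlen and Loss [7], also stated in [5, Theorem 1.1]. Let $\lambda$ be the first positive zero of the Bessel function $J_{d/2}$, and let $\Omega_d$ be the volume of the unit ball. For real $\psi\in H^1\cap L^1(\mathbb R^d)$,
$$\|\psi\|_2^{2+4/d}\le C_N\|\nabla\psi\|_2^2\,\|\psi\|_1^{4/d},\qquad C_N=\frac{(d+2)^{1+2/d}}{d\,\lambda^2\,(2\Omega_d)^{2/d}}.\tag{5}$$
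Equality holds exactly for the translates, dilates and multiples of
$$\Psi(s)=\Big(1-\frac{Z(\|s\|)}{Z(1)}\Big)\mathbf 1_{\|s\|\le1},\qquad Z(a)=a^{1-d/2}J_{d/2-1}(\lambda a).$$
This function is Lipschitz and is positive on the open unit ball. For $\kappa>0$, define
$$S_*=\Big(\frac{4(\det H)^{1/d}}{d\,C_N\,\kappa}\Big)^{d/(d+4)},\qquad\Gamma=\frac{d+4}{4}\,\kappa S_* .$$
Let $\psi_*(s)=a_1\Psi(a_2H^{-1/2}s)$, with $a_1,a_2>0$ chosen so that $\|\psi_*\|_2=1$ and $\|\psi_*\|_1=S_*$.

**Theorem 2.** *Consider a low-pass or paired layer with a single peak and $\kappa>0$. As $\epsilon\to\infty$,*
$$L(\epsilon)=\sigma_0-\big(\Gamma+o(1)\big)\,\epsilon^{-4/(d+4)}.$$
*Furthermore, let $R=\epsilon^{2/(d+4)}$, and suppose that $0<\|x_\epsilon\|\le\epsilon$ and $r(x_\epsilon)\ge L(\epsilon)-o(R^{-2})$. Then there are centers $n_\epsilon\in\mathbb R^d$ and unit scalars $z_\epsilon\in\mathbb K$ such that $x_\epsilon/\|x_\epsilon\|$ is within $o(1)$ in the 2-norm of*
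$$j\mapsto R^{-d/2}\,\psi_*\Big(\frac{j-n_\epsilon}{R}\Big)\,\gamma\operatorname{Re}\big(z_\epsilon e^{\mathrm i\xi_0\cdot j}w\big).$$

Appendix A.2 contains the proof. Note that the nominal image enters the leading term only through $\kappa$. For $d=2$ we have $\lambda\approx3.8317$ and
$$\Gamma=\tfrac32\Big(\tfrac{\pi}{2}\,\lambda^2\kappa^2\sqrt{\det H}\Big)^{1/3}.$$

### 5.3 Rates for multiple layers

Now let $F$ be a finite composition of functions of the form (1), and let $k$ be the width of its receptive field. Let $F^0$ be the same composition with all biases set to zero. We take $B>0$ to be any number such that
$$\|F(x)_j-F^0(x)_j\|\le B\quad\text{for all }x,j.\tag{6}$$
Such a number exists independently of the image size. Indeed, by (2), appending a layer with parameters $A',k',B'$ replaces $B$ by at most $B'+\|A'\|(k')^{d/2}B$. We define $L$, $G$ and $\epsilon_0$ as before.

**Theorem 3.** *Consider such a network with $L(\infty)>0$. For all $\epsilon>0$,*
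$$G(\epsilon)\le(d+2^{d+1})\,(\epsilon_0/\epsilon)^{2/(d+2)}.$$

*Proof.* Partition $\mathbb Z^d$ into cubes of side $R\ge k$, with a uniformly random shift. A given window lies inside one cube with probability at least $1-dk/R$. So for some shift,
$$\sum_Q\|F(x\mathbf 1_Q)\|^2\ge(1-dk/R)\|F(x)\|^2 .$$
Hence some piece $x'=x\mathbf 1_Q$ has $r(x')\ge(1-dk/R)\,r(x)$.

If $\|x'\|>\epsilon$, rescale it to norm $\epsilon$. At most $(2R)^d$ windows meet $Q$. By (6), the ratios before and after rescaling are both within $B(2R)^{d/2}/\epsilon$ of the scale-invariant quantity $\|F^0(x')\|/\|x'\|$. Therefore
$$L(\epsilon)\ge(1-dk/R)L(\infty)-2B(2R)^{d/2}/\epsilon .$$
For $\epsilon\ge\epsilon_0$, take $R=k\lceil(\epsilon/\epsilon_0)^{2/(d+2)}\rceil$. For smaller $\epsilon$ the claim is trivial. ∎

Theorem 2 shows that the exponent in Theorem 1 is optimal for $d\le4$. The next result, proved in Appendix A.1, settles the remaining cases.

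**Proposition 2.** *Consider any dimension $d$. There exist, with constant nominal inputs,*

*(a) a convolution-ReLU layer with $G(\epsilon)\ge c\,\epsilon^{-2/d}$ for all $\epsilon\ge1$;*

*(b) a network of two such layers with $G(\epsilon)\ge\frac12\epsilon^{-2/(d+2)}$ for all $\epsilon\ge1$.*

Thus the second layer changes the worst-case exponent, and further layers do not.

## 6 Comparison with bounding regions

### 6.1 Bounds based on neuron ranges

The bounds of [1, Theorems 1 and 2] and [2, Theorem 2] use the ball only through the range of each preactivation. They therefore remain valid on the larger domain
$$\mathcal X_\square=\{x:\ |a^Tx|\le\epsilon\|a\|\text{ for every row }a^T\text{ of }A\}.$$
Every bound with this property is subject to the following limitation.

**Proposition 3.** *Consider a layer as in Theorem 2. Then $\sup_{x\in\mathcal X_\square\setminus\{0\}}r(x)\ge\sigma_0-2k^{d/2}B/\epsilon$.*

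*Proof.* Let $\beta=\epsilon/(2k^{d/2})$. Take $x_j=\beta\gamma\operatorname{Re}(e^{\mathrm i\xi_0\cdot j}w)$ on a large cube and zero elsewhere. Every window has norm at most $\epsilon$, so $x\in\mathcal X_\square$. For windows inside the cube, $(Kx)_j=\beta\sigma_0p_1(j)$ and $\|F(x)_j\|\ge\|(Kx)_j\|-B$. As the cube grows, the root mean squares of $x/\beta$ and $p_1$ over it tend to one. The triangle inequality gives $\liminf r(x)\ge\sigma_0-B/\beta$. ∎

### 6.2 An example

Take the $3\times3$ averaging filter with $b=-1$. Then $\sigma_0=1$, $H=I/3$ and $\kappa=1$. Each row has norm $1/3$, and $\Sigma(\nu)=1-(2\pi/3+o(1))\nu$ as $\nu\to0$. The table gives the leading terms as $\epsilon\to\infty$ and $\delta\to0$, with rounded coefficients.

| | value at radius $\epsilon$ | largest radius giving $L\le1-\delta$ |
|---|---|---|
| best of the above bounds from [1, 2] | $1-3\,\epsilon^{-1}$ | $3\,\delta^{-1}$ |
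| Proposition 1 | $1-2.42\,\epsilon^{-2/3}$ | $3.76\,\delta^{-3/2}$ |
| true constant (Theorem 2) | $1-2.96\,\epsilon^{-2/3}$ | $5.09\,\delta^{-3/2}$ |

The limiting shape of the worst perturbation is a round spot of radius about $1.57\,\epsilon^{1/3}$ pixels.

The asymptotic formula for $L$ also holds on zero-padded finite images whose side length divided by $\epsilon^{1/3}$ tends to infinity. Such a layer is a restriction of the infinite one, and the test perturbations from Appendix A.2 fit inside it.

## 7 Conclusion

We have determined the worst-case rates at which the local Lipschitz constants of convolution-ReLU layers and networks approach their limits. For low-pass and paired layers, the leading term and the worst perturbations are given by the sharp Nash inequality.

Theorems 1 and 3 hold for all kernels and radii, whereas Theorem 2 is asymptotic and concerns two classes of layers. For general signed kernels, $L(\infty)$ can be smaller than $\|A\|$, and we do not know the leading term of the gap. It would also be useful to combine bounds such as Proposition 1 across the layers of a trained network.

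## 8 Broader Impact

This is a theoretical study with no experiments or data. It may help users of sensitivity certificates judge how much a more expensive local analysis could gain. Its description of worst-case perturbations concerns single layers and is not by itself an attack on a classifier.

## A Appendix

### A.1 Proofs of Lemma 2 and Proposition 2

**Proof of Lemma 2.** Put $\mu=7^{-d}/2$ and $R_0=\lceil s^{2/(d+4)}\rceil$. Let $R\ge R_0$ be the least integer for which some cube $Q=\{j:\|j-n\|_\infty\le R\}$, with $n\in\mathbb Z^d$, has $\|x|_Q\|^2\ge\mu s^2$. Choose coordinates so that $n=0$.

Our angles will vanish outside the cube of radius $3R$. Summing over the $O(R^d)$ windows which meet that cube, we have
$$\sum\rho_j^2\le2^ds^2,\qquad\sum\rho_j\le CR^{d/2}s.\tag{7}$$
It is enough to choose the angles so that
$$\tfrac12\mu s^2\le\|x''\|^2\le\tfrac12s^2,\qquad\sum_j\Delta_j\le Cs^{2-\alpha}.\tag{8}$$
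Both pieces then have the required norm. A weighted average of $r(x')^2$ and $r(x'')^2$ is at least $r(x)^2-Cs^{-\alpha}$, so one of the pieces can serve as $\tilde x$.

*Case 1: $R=R_0$.* Let
$$\theta_j=\tfrac\pi4\min\{1,\,(2-\|j\|_\infty/R)_+\}.$$
The norm condition in (8) holds because $\sin^2\theta\le1/2$, with equality on $Q$. Also $\omega_j\le1/R$, so Lemma 1 and (7) give
$$\sum_j\Delta_j\le C(s^2R^{-2}+R^{d/2}s)\le Cs^{2-4/(d+4)}.$$

*Case 2: $R>R_0$.* The cube of radius $3R$ is covered by $7^d$ cubes of radius $R-1$. By minimality of $R$, it carries squared norm at most $s^2/2$. For an integer $1\le\ell\le R$ and a uniformly random $a\in\{R,\dots,2R-1\}$, let
$$\theta_j=\tfrac\pi2\min\{1,\,(a+\ell-\|j\|_\infty)_+/\ell\}.$$
The norm condition in (8) holds for every $a$.

On a window, $\|\cdot\|_\infty$ takes values in some set $\{q,q+1\}$. The loss there is zero unless $q-\ell<a\le q$, which has probability at most $\ell/R$. Since $\omega_j\le\pi/(2\ell)$, Lemma 1 and (7) give
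$$\mathbb E\sum_j\Delta_j\le C\,\frac\ell R\,\min\{s^2,\ s^2\ell^{-2}+R^{d/2}s\}.$$
If $R\ge s^{2/d}$, the choice $\ell=1$ gives $Cs^{2-2/d}$.

Otherwise take $\ell=\lceil s^{1/2}R^{-d/4}\rceil$, which is at most $R$ because $R\ge R_0$. The bound becomes $Cs^{3/2}R^{d/4-1}$. This is monotone in $R$, and its values at $R=s^{2/(d+4)}$ and $R=s^{2/d}$ are $Cs^{2-4/(d+4)}$ and $Cs^{2-2/d}$. So in either event some $a$ satisfies (8). ∎

**Proof of Proposition 2.** By the Loomis–Whitney inequality [14], a finite nonempty set $S\subset\mathbb Z^d$ meets at least $|S|^{1-1/d}$ lines parallel to some axis. Consequently, at least $|S|^{1-1/d}$ of its points have a nearest neighbor outside $S$.

(a) Let $K$ average over $\{0,1\}^d$ and put $y=Kx$. Use the two output channels $\operatorname{relu}(2-y)$ and $\operatorname{relu}(y-1)$. Then
$$E(x):=\tfrac54\|x\|^2-\|F(x)\|^2=\tfrac54(\|x\|^2-\|y\|^2)+\sum_jq(y_j),$$
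where $q(t)=\frac54t^2-\min\{t,2\}^2-(t-1)_+^2$. We have $q\ge0$ and $q(2)=0$, and $q(t)\ge t^2/4$ outside $(1,5/2)$. Thus $E\ge0$, and taking $x=2$ on large cubes shows that $L(\infty)^2=5/4$.

Since $1-\prod_l\cos^2(\xi_l/2)\ge d^{-1}\sum_l\sin^2(\xi_l/2)$, Parseval's identity gives
$$\|x\|^2-\|y\|^2\ge\frac1{4d}\sum_{\text{edges }jl}(y_j-y_l)^2 .$$
Let $S=\{j:y_j>1\}$. An edge from $j\in S$ to $l\notin S$ has $(y_j-y_l)^2+y_l^2\ge1/2$, and each site lies on $2d$ edges. Therefore $E(x)\ge|S|^{1-1/d}/(16d)$ if $S$ is nonempty.

The lower bound on $q$ also gives $E(x)\ge\frac14(\|x\|^2-\frac{25}4|S|)$. So either $E(x)\ge\|x\|^2/8$ or $|S|\ge\frac2{25}\|x\|^2$. In both cases $E(x)\ge c\,\epsilon^{-2/d}\|x\|^2$ when $0<\|x\|\le\epsilon$ and $\epsilon\ge1$, which proves (a).

(b) Writing $l\sim j$ for nearest neighbors, take the two-layer network
$$F(x)_j=\operatorname{relu}\Big(\operatorname{relu}(x_j)-\sum_{l\sim j}\operatorname{relu}(x_j-x_l)-1\Big).$$
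Shifting the outputs puts its windows in our convention. If $m_j$ is the minimum of $x$ over $j$ and its neighbors, then $0\le F(x)_j\le(m_j-1)_+$.

Let $\|x\|\le\epsilon$ and $n_t=\#\{j:x_j>t\}$, so that $n_t\le\epsilon^2/t^2$. When $n_t>0$, we have
$$\#\{j:m_j>t\}\le n_t(1-n_t^{-1/d})\le n_t\big(1-(t/\epsilon)^{2/d}\big).$$
Since $\max\{1/t,(t/\epsilon)^{2/d}\}\ge\epsilon^{-2/(d+2)}$ and $\int_0^\infty2tn_t\,dt\le\|x\|^2$,
$$\|F(x)\|^2\le\int_1^\infty2t\,n_t\Big(1-\frac1t\Big)\big(1-(t/\epsilon)^{2/d}\big)\,dt\le\big(1-\epsilon^{-2/(d+2)}\big)\|x\|^2 .$$
Large constant perturbations on large cubes show that $L(\infty)=1$, which proves (b). ∎

### A.2 Proof of Theorem 2

Throughout this section the layer is fixed, $R=\epsilon^{2/(d+4)}$, and limits are taken as $\epsilon\to\infty$. For unit signals $u$ and functions $\psi\in H^1\cap L^1(\mathbb R^d;\mathbb K)$, define
$$\Phi(u)=R^2(\sigma_0-\|K^Tu\|)+R^{-d/2}P(u),$$
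$$\mathcal D(\psi)=\int\nabla\psi^*H\nabla\psi,\qquad\mathcal E(\psi)=\mathcal D(\psi)+\kappa\|\psi\|_1 .$$
Note that $R^{-d/2}=R^2/\epsilon$. With $N=\sigma_0^2I-\hat K\hat K^*\succeq(\sigma_0^2-\sigma^2)I$, we also define
$$\mathcal N(u)=\sigma_0^2\|u\|^2-\|K^Tu\|^2=\int\hat u^*N\hat u .$$
We first express $L$ through $\Phi$, then minimize $\mathcal E$, and then compare the two functionals.

**Lemma 3.** *(i) Consider a unit signal $u$, non-negative in the low-pass case. Then $R^2(\sigma_0-L(\epsilon))\le\Phi(u)$.*

*(ii) Consider $x$ with $\|x\|\le\epsilon$ and $F(x)\ne0$. There is a unit signal $u$ with*
$$r(x)\le\langle K^Tu,x\rangle/\|x\|-P(u)/\epsilon .$$
*In particular, $\Phi(u)\le R^2(\sigma_0-r(x))$.*

*Proof.* Put $y=Kx$ and $g=(y-t^+)_+-(-y-t^-)_+$. A paired layer has $\|F(x)\|=\|g\|$. A low-pass layer has $(y-t^+)_+\le|F(x)|\le|g|$ entrywise.

For (i), we may assume that $P(u)<\infty$ and $K^Tu\ne0$. By Cauchy–Schwarz,
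$$\langle u,y\rangle-P(u)=\langle u_+,y-t^+\rangle+\langle(-u)_+,-y-t^-\rangle\le\|F(x)\|.$$
Now take $x=\epsilon K^Tu/\|K^Tu\|$.

For (ii), take $u=g/\|g\|$, for which $\langle u,y\rangle-P(u)=\|g\|\ge\|F(x)\|$. Divide by $\|x\|\le\epsilon$. ∎

**Lemma 4.** *We have $\mathcal E(\psi)\ge\Gamma\|\psi\|_2^{2-4/(d+4)}$ and $\mathcal E(\psi_*)=\Gamma$. If $\|\psi_m\|_2\to1$ and $\mathcal E(\psi_m)\to\Gamma$, then the $L^2$ distance from $\psi_m$ to the set $\{z\psi_*(\cdot-n):|z|=1,\ n\in\mathbb R^d\}$ tends to zero.*

*Proof.* Suppose first that $\|\psi\|_2=1$, and put $S=\|\psi\|_1$. Apply (5) to $|\psi|$ after a volume-preserving linear change of variables which makes $H$ scalar. This gives
$$\mathcal E(\psi)\ge(\det H)^{1/d}C_N^{-1}S^{-4/d}+\kappa S\ge\Gamma,$$
where the second inequality is strict unless $S=S_*$.

By the equality cases of (5), $\psi_*$ attains $\Gamma$, and the modulus of any minimizer is a translate of $\psi_*$. A minimizer also has $\mathcal D(\psi)=\mathcal D(|\psi|)$, which forces its phase to be constant on the open ellipsoid where it is nonzero. The inequality for general norms follows by scaling, since $\Gamma$ is proportional to $\kappa^{4/(d+4)}$.

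The sequence $\psi_m$ is bounded in $H^1\cap L^1$. Poincaré's inequality on a grid of cubes of side $\ell$ gives
$$\|\psi_m\|_2^2\le C\ell^2+C\ell^{-d}\sup_Q\int_Q|\psi_m| .$$
For a small fixed $\ell$, the supremum is therefore bounded away from zero. By Rellich's theorem, any subsequence has a further subsequence which, after translations, converges weakly in $H^1$ and almost everywhere to some $\psi\ne0$.

Put $\mu=\|\psi\|_2^2$, so that $\|\psi_m-\psi\|_2^2\to1-\mu$. Weak convergence and the Brezis–Lieb identity $\|\psi_m\|_1=\|\psi\|_1+\|\psi_m-\psi\|_1+o(1)$ from [6] give
$$\mathcal E(\psi_m)=\mathcal E(\psi)+\mathcal E(\psi_m-\psi)+o(1).$$
Hence $1\ge\mu^\beta+(1-\mu)^\beta$ with $\beta=1-2/(d+4)<1$, and so $\mu=1$. The convergence is thus strong in $L^2$, and $\psi$ is a minimizer. ∎

To turn a function $\psi$ into a wave packet, define
$$(\mathcal W_v\psi)_j=\gamma\operatorname{Re}\big(c_je^{\mathrm i\xi_0\cdot j}v\big),\qquad c_j=R^{d/2}\int_{(j+[0,1)^d)/R}\psi,$$
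and define $\mathcal W_w$ in the same way. Both maps have norm at most $\gamma$ from $L^2$ to $\ell^2$.

**Lemma 5.** *Consider unit signals $u=u_\epsilon$ with $\Phi(u)=O(1)$. There are functions $\psi=\psi_\epsilon$ such that*
$$\|\psi\|_2\to1,\qquad\mathcal E(\psi)\le\Phi(u)+o(1),\qquad\|u-\mathcal W_v\psi\|\to0 .$$

*Proof.* *Step 1: extracting an envelope.* We have
$$\mathcal N(u)\le2\sigma_0(\sigma_0-\|K^Tu\|)=O(R^{-2}).$$
Put $\delta=R^{-1/2}$. Outside the $\delta$-balls around $\pm\xi_0$ we have $N\succeq c\delta^2I$, so the squared norm of $\hat u$ there is $O(1/R)$.

On the ball around $\xi_0$ we have $N=N(\xi_0)+O(\delta)$ and $N(\xi_0)\succeq c(I-vv^*)$. So the part of $\hat u$ orthogonal to $v$ has squared norm $O(\delta)$ on this ball. The ball around $-\xi_0$ is handled by complex conjugation.

Define the $\mathbb K$-valued function
$$\varphi(s)=\gamma\int_{\|\eta\|\le\delta}v^*\hat u(\xi_0+\eta)\,e^{\mathrm i\eta\cdot s}\,\frac{d\eta}{(2\pi)^d}.$$
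There are $\gamma^2$ distinct balls, so Parseval's identity shows that $\|\varphi\|_2\to1$ and that $u$ is within $o(1)$ of $j\mapsto p_{\varphi(j)}(j)$. On the ball around $\xi_0$ we have $\sigma_0^2-\sigma^2=(2\sigma_0+o(1))\eta^TH\eta$. Hence
$$\mathcal D(\varphi)\le(1+o(1))(\sigma_0-\|K^Tu\|).\tag{9}$$

*Step 2: freezing the envelope on blocks.* Let $T=\lceil R^{1/4}\rceil$, so that $T\to\infty$ and $T\delta\to0$. Define $\bar\varphi$ to equal $\varphi(n)$ on each block $n+[0,T)^d$, for $n\in T\mathbb Z^d$. Since $\delta<\pi/T$ for large $\epsilon$, the sampling theorem gives, for $h\in[0,T)^d$,
$$T^d\sum_{n\in T\mathbb Z^d}|\varphi(n+h)-\varphi(n)|^2=\|\varphi(\cdot+h)-\varphi\|_2^2=O(T^2\delta^2).$$
Averaging over real $h$ shows that $\|\varphi-\bar\varphi\|_2\to0$. Averaging over integer $h$ shows that the signal $\bar u_j=p_{\bar\varphi(j)}(j)$ satisfies $\|u-\bar u\|\to0$.

*Step 3: averaging the cost.* Let $\tau=\|u-\bar u\|^{1/2}+1/R$. Call a block $Q$ *good* if
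$$\|(u-\bar u)|_Q\|\le\tau T^{d/2}|\bar\varphi_Q|,$$
where $\bar\varphi_Q$ is the value of $\bar\varphi$ on $Q$. Let $f$ equal $\bar\varphi$ on good blocks and zero elsewhere. Summing over the remaining blocks gives $\|\bar\varphi-f\|_2\le\|u-\bar u\|/\tau\to0$.

On a good block,
$$P_Q(u)\ge P_Q(\bar u)-BT^{d/2}\|(u-\bar u)|_Q\|\ge(\kappa_T-B\tau)\,T^d|\bar\varphi_Q| .$$
All other blocks have non-negative cost, so
$$P(u)\ge(\kappa-o(1))\|f\|_1.\tag{10}$$

*Step 4: combining the estimates.* Write $g_R(s)=R^{d/2}g(Rs)$ for any function $g$. By (9), (10) and $\kappa>0$,
$$\mathcal D(\varphi_R)+\kappa\|f_R\|_1\le\Phi(u)+o(1).$$
Let $\zeta=\|\varphi_R-f_R\|_2+1/R$, which tends to zero, and set $\psi=\varphi_R\,(1-\zeta/|\varphi_R|)_+$. This thresholding map is 1-Lipschitz on $\mathbb K$, so $\mathcal D(\psi)\le\mathcal D(\varphi_R)$. Pointwise,
$$|\psi|\le|f_R|+|\varphi_R-f_R|^2/\zeta,\qquad|\psi-\varphi_R|\le\sqrt{\zeta|f_R|}+|\varphi_R-f_R| .$$
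Thus $\|\psi\|_1\le\|f_R\|_1+\zeta$ and $\|\psi-\varphi_R\|_2\to0$. This proves the first two claims. The third follows because $\bar u=\mathcal W_v\bar\varphi_R$. ∎

**Lemma 6.** *Consider a non-negative $\chi\in C_c^\infty(\mathbb R^d)$ with $\|\chi\|_2=1$. There are finitely supported unit signals $u=u_\epsilon$, non-negative in the low-pass case, such that $\Phi(u)\le\mathcal E(\chi)+o(1)$.*

*Proof.* We first choose a position and a phase. For fixed $R$, let $a_j=R^{-d}\chi(j/R)$. Take a cube $Q$ of side $T$ and a unit scalar $z$ attaining $\kappa_T$ to within $1/T$. The costs $P_{\{j\}}(p_z)$ are bounded, so as $T\to\infty$ the average over $n\in Q$ of $\sum_ja_{j-n}P_{\{j\}}(p_z)$ tends to $\kappa\sum_ja_j$. Since $\sum_ja_j\to\|\chi\|_1$ as $R\to\infty$, we can choose $n$ and $z$, depending on $R$, such that
$$\sum_ja_{j-n}P_{\{j\}}(p_z)\le\kappa\|\chi\|_1+o(1).\tag{11}$$
In the low-pass case $P$ is even, and we take $z=1$.

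Near $\xi_0$, let $\Pi(\xi)$ be the smooth projection onto the top eigenvector of $\hat K\hat K^*$. Define the matrix $V$ by
$$\Pi(\xi_0+\eta)v=v+\mathrm iV\eta+O(\|\eta\|^2).$$
If $\mathbb K=\mathbb R$, then $\Pi(\xi_0-\eta)=\overline{\Pi(\xi_0+\eta)}$, so $V$ is real. The vector $\Pi v$ is an eigenvector of $N$ with eigenvalue $\sigma_0^2-\sigma^2$. Consequently,
$$(v+\mathrm iV\eta)^*N(\xi_0+\eta)(v+\mathrm iV\eta)=2\sigma_0\,\eta^TH\eta+O(\|\eta\|^3).\tag{12}$$
By boundedness, this holds on all of $[-\pi,\pi]^d$.

Now set
$$U_j=zR^{-d/2}e^{\mathrm i\xi_0\cdot j}\,\big(\chi v+R^{-1}V\nabla\chi\big)\Big(\frac{j-n}R\Big),\qquad u=\gamma\operatorname{Re}U .$$
By Poisson summation, for every fixed $q$ and uniformly in $\eta\in[-\pi,\pi]^d$,
$$\hat U(\xi_0+\eta)=ze^{-\mathrm i\eta\cdot n}R^{d/2}\hat\chi(R\eta)(v+\mathrm iV\eta)+O(R^{-q}).$$
If $\mathbb K=\mathbb R$, then $u=U$. Otherwise $u=(U+\bar U)/\sqrt2$, and the two terms concentrate at distinct frequencies, so their cross terms decay faster than any power of $R$. Using (12), we obtain in both cases
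$$\|u\|\to1,\qquad R^2\mathcal N(u)\to2\sigma_0\mathcal D(\chi).\tag{13}$$

In the low-pass case, let $V_c^T$ be row $c$ of $V$, and replace channel $c$ of $u$ by the non-negative signal
$$R^{-d/2}v_c\,\chi\big((j-n+V_c/v_c)/R\big).$$
By Taylor's formula, this changes $u$ by $O(R^{-2})$ in norm. Since $\sqrt{\mathcal N}$ is a bounded seminorm, (13) is preserved.

In every case, $u$ differs from $R^{-d/2}\chi((j-n)/R)\,p_z(j)$ by $O(R^{d/2-1})$ in the 1-norm. So (11) gives $R^{-d/2}P(u)\le\kappa\|\chi\|_1+o(1)$. Normalizing $u$ and using (13) completes the proof. ∎

**Proof of Theorem 2.** Approximate $\psi_*$ in $H^1\cap L^1$ by normalized mollifications $\chi$. Lemmas 3(i) and 6 give
$$\limsup R^2(\sigma_0-L(\epsilon))\le\Gamma .$$
Take any $x_\epsilon$ as in the theorem. Lemma 3(ii) provides unit signals $u$ with bounded $\Phi(u)$, and Lemma 5 provides the corresponding functions $\psi$. By Lemma 4,
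$$\Gamma-o(1)\le\mathcal E(\psi)\le\Phi(u)+o(1)\le R^2(\sigma_0-L(\epsilon))+o(1)\le\Gamma+o(1).$$
This proves the formula for $L(\epsilon)$. It also shows, by Lemma 4, that $\psi$ is within $o(1)$ of $z_\epsilon\psi_*(\cdot-n_\epsilon/R)$ for suitable $z_\epsilon$ and $n_\epsilon$.

By Lemma 3(ii), $\langle K^Tu,x_\epsilon\rangle/\|x_\epsilon\|\to\sigma_0$. Since $\|K^Tu\|\le\sigma_0$, we have
$$x_\epsilon/\|x_\epsilon\|=\sigma_0^{-1}K^Tu+o(1)=\sigma_0^{-1}K^T\mathcal W_v\psi+o(1).$$
The functions $\psi$ are bounded in $H^1$, so shifting the coefficients $c_j$ by a fixed number of sites changes them by $O(1/R)$ in $\ell^2$. Together with $\hat K(\xi_0)^*v=\sigma_0w$, this gives
$$K^T\mathcal W_v\psi=\sigma_0\mathcal W_w\psi+o(1).$$
Finally, replace $\psi$ by $z_\epsilon\psi_*(\cdot-n_\epsilon/R)$. Because $\psi_*$ is Lipschitz and compactly supported, replacing its cell averages by point values changes the signal by $O(1/R)$. The result is the stated wave packet. ∎
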